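\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator*{\Argmax}{Argmax}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\def\bA{\bm{A}}\def\bB{\bm{B}}\def\bG{\bm{G}}\def\bM{\bm{M}}
\def\bQ{\bm{Q}}\def\bR{\bm{R}}\def\bU{\bm{U}}\def\bY{\bm{Y}}
\def\bd{\bm{d}}\def\bff{\bm{f}}\def\bh{\bm{h}}\def\bo{\bm{1}}
\def\br{\bm{r}}\def\bs{\bm{s}}\def\bv{\bm{v}}\def\bw{\bm{w}}
\def\bx{\bm{x}}\def\bxs{\bm{x}^*}\def\by{\bm{y}}\def\bz{\bm{z}}
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\Prob{\mathbb{P}}
\def\mF{\mathcal{F}}\def\mO{\mathcal{O}}\def\mP{\mathcal{P}}

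\title{A Short Proof of Non-Convex Exact Community Recovery\\ in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The binary symmetric stochastic block model has a sharp threshold for the exact recovery of its two communities. Wang, Zhou, and So proved that this threshold is attained in $\mO(n\log^2n/\log\log n)$ time by orthogonal iterations followed by projected power iterations. In this paper, we give a short, self-contained proof of their theorem, for the same algorithm and under the same hypotheses. The main observation is that the Ritz vector computed in the first stage need not be compared with any eigenvector of the adjacency matrix. Since the algorithm centers this vector, one comparison of Rayleigh quotients suffices. The second stage is handled by one comparison of objective values. We also prove the two concentration estimates that the original analysis imports, including the spectral norm bound for sparse random graphs, which we obtain from a brief count of closed walks.
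\end{abstract}

\section{Introduction}

The stochastic block model (SBM) is the standard testing ground for methods that look for communities in networks. It is simple enough for the limits of recovery to be known exactly, so one can ask whether a fast algorithm reaches them; see~\cite{abbe} for a survey.

In the binary symmetric SBM, $n$ vertices are split into two hidden halves. Edges appear independently, with probability $p$ inside a half and $q$ between the halves. Suppose that $p=\alpha\log n/n$ and $q=\beta\log n/n$ with $\alpha>\beta>0$. By the results of Abbe et al.~\cite{abh} and Mossel et al.~\cite{mns}, the halves can be identified without error, with high probability, when $\sqrt\alpha-\sqrt\beta>\sqrt2$, and they cannot when $\sqrt\alpha-\sqrt\beta<\sqrt2$. In terms of the adjacency matrix $\bA$, maximum-likelihood estimation is the bisection problem
\begin{equation}\label{eq:MLE}\tag{\textsf{MLE}}
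\max\left\{\bx^T\bA\bx:\ \bx\in\{\pm1\}^n,\ \bo^T\bx=0\right\}.
\end{equation}

Although bisection is NP-hard in general, several efficient methods attain the threshold. They include semidefinite relaxation~\cite{bandeira,hwx} and rounding the second eigenvector of $\bA$~\cite{afwz}. Wang, Zhou, and So~\cite{wzs} attack Problem~\eqref{eq:MLE} directly. They run orthogonal iterations from a Gaussian start, extract a Ritz vector, and refine it by projected power iterations. Their main theorem says that $\mO(\log n/\log\log n)$ iterations of each kind give exact recovery whenever $\sqrt\alpha-\sqrt\beta>\sqrt2$.

Most of the proof in~\cite{wzs} concerns the first stage. It integrates the density of a principal angle between random subspaces, estimates both Ritz values, derives a convergence rate for each Ritz vector, and applies the Davis--Kahan theorem to both leading eigenvectors. The second stage uses a combinatorial Lipschitz estimate for the projection and a separate one-step convergence result. Both stages rely on a spectral norm bound of Lei and Rinaldo~\cite{lr}, whose proof adapts the discretization and discrepancy argument of Feige and Ofek~\cite{fo}.

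The closest related analyses follow a similar plan. Wang et al.~\cite{wlzs} extend the second stage to several communities. They assume a good initial point and obtain the Lipschitz estimate through linear programming. The papers~\cite{wzs0,wws} treat regularized formulations, which are initialized by a single-vector power method. These works do not cover the first stage of the algorithm in~\cite{wzs}, and we know of no other proof of its main theorem.

\subsection{Our Contributions}

We prove the main theorem of~\cite{wzs} in full, using nothing deeper than Weyl's, Jensen's, and Markov's inequalities. There are three simplifications.

First, we bypass the convergence theory of Ritz pairs and all eigenvector perturbation bounds. The last multiplication by $\bA$ already places the Ritz vector near the plane spanned by $\bo$ and the true label vector. The algorithm then removes the component along $\bo$. Hence we need not show that this component is small, only that it leaves a constant fraction of the norm. This follows by comparing the Ritz vector with one test vector orthogonal to $\bo$.

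Second, the projected power iterations contract because each new iterate scores at least as well as the true label vector in the linear problem that defines it. Neither a description of the projection nor a one-step convergence result is needed.

Third, in the logarithmic regime the spectral norm bound follows from a short moment computation. In a closed walk with $g$ independent cycles, half of the steps have at most $2g+2$ choices each, and the factor $p^g$ in the weight of the walk pays for these choices.

Several ingredients come from earlier work. The plan of entering a ball of radius $\mO(\sqrt{n/\log n})$ and contracting inside it is that of~\cite{wzs}, as is the estimate~\eqref{eq:Ah} below. The two properties of the graph that we use also underlie the semidefinite analysis in~\cite{hwx}. Other sources are credited where they are used.

\subsection{Organization}

Section~\ref{sec:main} recalls the model and the algorithm and states the theorem. Section~\ref{sec:proof} proves it and compares the argument with the original one. Section~\ref{sec:concl} contains closing remarks.

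\emph{Notation.} We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\range(\cdot)$ for the column space, $\bo$ for the all-one vector, and $[n]$ for $\{1,\dots,n\}$. The constants $c_1,c_2,c_3,\gamma$ depend only on $\alpha$ and $\beta$. Asymptotic notation and the phrase ``$n$ is large'' may also depend on the constant $\kappa$ in Theorem~\ref{thm:main}.

\section{Preliminaries and Main Results}\label{sec:main}

We use the model of~\cite{wzs}, which permits self-loops. The loopless version is treated in Section~\ref{sec:noloop}.

\begin{defn}[Binary Symmetric SBM]\label{def:sbm}
Let $n$ be even, let $\mF:=\{\bx\in\{\pm1\}^n:\bo^T\bx=0\}$, and fix $\bxs\in\mF$. The adjacency matrix of the binary symmetric SBM with parameters $(n,p,q)$ and label $\bxs$ is the symmetric matrix $\bA$ whose entries $a_{ij}$, $i\le j$, are independent Bernoulli variables, with mean $p$ if $x_i^*=x_j^*$ and mean $q$ otherwise.
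\end{defn}

Throughout, we take
\begin{equation}\label{eq:pq}
p=\frac{\alpha\log n}{n},\qquad q=\frac{\beta\log n}{n}
\end{equation}
with constants $\alpha>\beta>0$. All points of $\mF$ have the same norm, so the projection onto $\mF$ is
\begin{equation}\label{eq:proj}
\mP(\bz):=\Argmin_{\bv\in\mF}\|\bv-\bz\|_2=\Argmax_{\bv\in\mF}\,\bv^T\bz .
\end{equation}
Algorithm~\ref{alg} restates the method of~\cite{wzs}. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{adjacency matrix $\bA$, positive integer $N$}
draw $\bY\in\R^{n\times2}$ with i.i.d.\ standard normal entries, independently of $\bA$\;
\tcc{stage 1: orthogonal iterations and Ritz step}
$\bQ^{(0)}\leftarrow\bY(\bY^T\bY)^{-1/2}$\;
\For{$k=1,\dots,N$}{
 form a thin QR factorization $\bA\bQ^{(k-1)}=\bQ^{(k)}\bR^{(k)}$\;
}
$\tilde\by\leftarrow\bQ^{(N)}\bs$, where $\bs$ is a unit eigenvector for the smaller eigenvalue of $(\bQ^{(N)})^T\bA\bQ^{(N)}$\;
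$\by\leftarrow\tilde\by-(\bo^T\tilde\by/n)\bo$\;
\tcc{stage 2: projected power iterations}
$\bx^{(0)}\leftarrow\sqrt n\,\by/\|\by\|_2$\;
\For{$k=1,2,\dots$}{
 pick $\bx^{(k)}\in\mP(\bA\bx^{(k-1)})$\;
 \If{$\bx^{(k)}=\bx^{(k-1)}$}{stop and output $\bx^{(k)}$\;}
}
\caption{The Two-Stage Algorithm of Wang, Zhou, and So}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\bA$ be as in Definition~\ref{def:sbm}, where $p,q$ satisfy~\eqref{eq:pq} and $\sqrt\alpha-\sqrt\beta>\sqrt2$. Fix $\kappa>1$ and let $N\ge\kappa\log n/\log\log n$. If $n$ is large, then with probability at least $1-n^{-\Omega(1)}$ over $\bA$ and $\bY$, Algorithm~\ref{alg} outputs $\bxs$ or $-\bxs$ after $N$ orthogonal iterations and at most $(1+o(1))\log n/\log\log n$ projected power iterations.
\end{theorem}

\begin{corollary}\label{cor:time}
If, in addition, $N=\mO(\log n/\log\log n)$, then with probability at least $1-n^{-\Omega(1)}$, Algorithm~\ref{alg} finds $\bxs$ or $-\bxs$ in $\mO(n\log^2n/\log\log n)$ time.
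\end{corollary}

Two remarks relate these statements to the original ones.
\begin{itemize}
\item[(a)] Theorem~\ref{thm:main} contains~\cite[Theorem~1]{wzs}. The explicit iteration counts in~\cite[Theorem~4]{wzs} are $(2+o(1))\log n/\log\log n$ for the first stage and $(1+o(1))\log n/\log\log n$ for the second. Thus the value of $N$ prescribed there is covered, and so is one about half as large.
\item[(b)] The choice of $N$ requires no knowledge of $\alpha$ or $\beta$. For example, one can always take $N=\lceil2\log n/\log\log n\rceil$.
\end{itemize}

\section{Proof of the Main Result}\label{sec:proof}

The proof consists of three probabilistic lemmas and one deterministic proposition for each stage. We assume throughout that $n$ is large. In terms of the orthonormal vectors $\bff_1:=\bo/\sqrt n$ and $\bff_2:=\bxs/\sqrt n$, the mean of $\bA$ is
\begin{equation}\label{eq:M}
\bM=\nu_1\bff_1\bff_1^T+\nu_2\bff_2\bff_2^T,\qquad
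\nu_1:=\frac{\alpha+\beta}{2}\log n,\quad \nu_2:=\frac{\alpha-\beta}{2}\log n .
\end{equation}

\subsection{Analysis of the Orthogonal Iterations}\label{sec:oi}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\bA$, and let the columns of $\bU\in\R^{n\times2}$ be orthonormal eigenvectors for $\lambda_1$ and $\lambda_2$. Put $\tau:=(\kappa+1)/4$, so that $1/2<\tau<\kappa/2$. We first check that no direction of the starting plane is nearly orthogonal to $\range(\bU)$. As is customary for randomized subspace iteration~\cite{gu,hmt}, we do so by inverting $\bU^T\bY$.

\begin{lemma}\label{lem:init}
With probability at least $1-n^{-\Omega(1)}$, the matrix $\bY$ has rank two and
\begin{equation}\label{eq:init}
\|\bw\|_2\le n^{\tau}\|\bU^T\bw\|_2\quad\text{for all }\bw\in\range(\bY).
\end{equation}
\end{lemma}

\begin{proof}
Given $\bA$, the $2\times2$ matrix $\bG:=\bU^T\bY$ has i.i.d.\ standard normal entries. Almost surely it is invertible, and then $\bY$ has rank two and $\bw=\bY\bG^{-1}\bU^T\bw$ on $\range(\bY)$. The norm of the $i$-th row of $\bG^{-1}$ is the reciprocal of the distance from the $i$-th column of $\bG$ to the line spanned by the other column. This distance is distributed as $|\xi|$, where $\xi$ is standard normal. Hence, for $t:=n^{(2\tau-1)/4}$,
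\[
\Prob\left(\|\bG^{-1}\|_F>t\right)\le2\,\Prob\left(|\xi|<\frac{\sqrt2}{t}\right)\le\frac3t,\qquad
\Prob\left(\|\bY\|_F>t\sqrt n\right)\le\frac{\E\|\bY\|_F^2}{t^2n}=\frac2{t^2}.
\]
Outside these two events, $\|\bY\bG^{-1}\|\le t^2\sqrt n=n^\tau$.
\end{proof}

The next estimate is known in greater generality~\cite{fo,lr}. We prove it by the trace method~\cite{fk}, combining three familiar devices: symmetrization (as in~\cite{bvh}), marking the steps of a walk by parity~\cite{ss}, and sorting walks by their number of non-tree edges (as in~\cite{bbk}).

\begin{lemma}\label{lem:norm}
Let $c_1:=e^2\sqrt{8(2\alpha+1)}$. With probability at least $1-2/n$,
\begin{equation}\label{eq:norm}
\|\bA-\bM\|\le\delta:=c_1\sqrt{\log n}.
\end{equation}
\end{lemma}

\begin{proof}
Put $m:=\lceil\frac12\log n\rceil$ and $\bB:=\bA-\bA'$, where $\bA'$ is an independent copy of $\bA$. The entries $b_{ij}\in\{0,\pm1\}$, $i\le j$, are independent, symmetrically distributed, and nonzero with probability at most $2p$. By Jensen's inequality and expansion of the trace,
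\begin{equation}\label{eq:trace}
\E\|\bA-\bM\|^{2m}\le\E\|\bB\|^{2m}\le\E\tr(\bB^{2m})\le\sum_W(2p)^{\ell(W)}.
\end{equation}
Here $W$ ranges over the closed walks of length $2m$ on $[n]$, loops allowed, that traverse each undirected edge an even number of times, and $\ell(W)$ is the number of distinct edges of $W$.

The edges along which $W$ reaches a new vertex form a tree. Let $g$ be the number of its other distinct edges. At any moment, call an edge \emph{open} if it has so far been traversed an odd number of times. Each step either opens or closes its edge, and there are $m$ steps of each kind. In the graph of open edges, only the initial and the current vertex can have odd degree. This graph is therefore an edge-disjoint union of cycles (possibly loops) and at most one path. Each cycle contains a non-tree edge, so there are at most $g$ cycles. Consequently, \emph{at most $2g+2$ open edges meet at any vertex}.

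Now fix $g$, the initial vertex ($n$ ways), and the positions of the opening steps (at most $4^m$ ways), and build $W$ step by step. Give weight $2p$ to a step that reaches a new vertex and weight $1$ to any other step. The product of these weights, times $(2p)^g$, equals $(2p)^{\ell(W)}$. Only opening steps reach new vertices, so at most $m$ vertices have been visited before any opening step. The choices for an opening step thus have total weight at most $2pn+m\le(2\alpha+1)\log n$. A closing step has at most $2g+2\le2e^g$ choices. Hence the last sum in~\eqref{eq:trace} is at most
\[
\sum_{g\ge0}n\,4^m\big((2\alpha+1)\log n\big)^m(2e^g)^m(2p)^g
=ne^{-4m}\delta^{2m}\sum_{g\ge0}(2pe^m)^g\le\frac2n\,\delta^{2m},
\]
where we used $e^{-4m}\le n^{-2}$ and $2pe^m\le2e\alpha\log n/\sqrt n\le1/2$. Markov's inequality completes the proof.
\end{proof}

We can now analyze the first stage, including the Ritz step and the centering.

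\begin{proposition}\label{prop:oi}
Suppose that $\bY$ has rank two, that~\eqref{eq:init} and~\eqref{eq:norm} hold, and that $N\ge\kappa\log n/\log\log n$. Then $\by\ne\bm0$, and for some $\theta\in\{\pm1\}$ and a constant $c_2$,
\begin{equation}\label{eq:start}
\|\bx^{(0)}-\theta\bxs\|_2\le c_2\sqrt{n/\log n}.
\end{equation}
\end{proposition}

\begin{proof}
Write the unit vector $\tilde\by$ as $a\bff_1+b\bff_2+\br$ with $\br\perp\bff_1,\bff_2$. Centering deletes the first term, so $\by=b\bff_2+\br$. We show that $\br$ is small and that $\by$ is not.

By Weyl's inequality, $\lambda_2\ge\nu_2-\delta\ge\nu_2/2$ and $|\lambda_i|\le\delta$ for $i\ge3$. Since $\lambda_2/\delta=\Omega(\sqrt{\log n})$, we have $(\lambda_2/\delta)^{N-1}\ge n^{\kappa/2-o(1)}\ge n^\tau$. For nonzero $\bw\in\range(\bY)$ and $\bz:=\bA^{N-1}\bw$, it follows from~\eqref{eq:init} that
\[
\|\bz-\bU\bU^T\bz\|_2\le\delta^{N-1}\|\bw\|_2\le\lambda_2^{N-1}\|\bU^T\bw\|_2\le\|\bU^T\bz\|_2 .
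\]
Therefore
\begin{equation}\label{eq:stretch}
0<\|\bz\|_2\le2\|\bU^T\bz\|_2\le\frac{4}{\nu_2}\|\bA\bz\|_2 .
\end{equation}
In particular, $\bA^N$ maps $\range(\bY)$ onto a plane. This plane is $\range(\bQ^{(N)})$, because $\bA^N\bQ^{(0)}=\bQ^{(N)}\bR^{(N)}\cdots\bR^{(1)}$. By~\eqref{eq:stretch}, we can thus write $\tilde\by=\bA\bz$ with $\|\bz\|_2\le4/\nu_2$. As $\bM\bz$ lies in the span of $\bff_1$ and $\bff_2$,
\begin{equation}\label{eq:r}
\|\br\|_2\le\|\tilde\by-\bM\bz\|_2=\|(\bA-\bM)\bz\|_2\le\frac{4\delta}{\nu_2}=\frac{8c_1}{(\alpha-\beta)\sqrt{\log n}} .
\end{equation}

By its definition, $\tilde\by$ minimizes $\bv^T\bA\bv$ over the unit vectors $\bv$ of the plane $\range(\bQ^{(N)})$. Like every plane, this one contains a unit vector $\bv\perp\bff_1$. Hence~\eqref{eq:M} and~\eqref{eq:norm} give
\[
\nu_1a^2-\delta\le\tilde\by^T\bA\tilde\by\le\bv^T\bA\bv\le\nu_2+\delta,
\]
and so
\begin{equation}\label{eq:y}
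\|\by\|_2^2=1-a^2\ge\frac{\nu_1-\nu_2-2\delta}{\nu_1}\ge\frac{\beta}{\alpha+\beta}.
\end{equation}
Choose $\theta\in\{\pm1\}$ with $\theta b=|b|$. Then
\[
\frac1n\|\bx^{(0)}-\theta\bxs\|_2^2=2-\frac{2|b|}{\|\by\|_2}\le2-\frac{2b^2}{\|\by\|_2^2}=\frac{2\|\br\|_2^2}{\|\by\|_2^2},
\]
and~\eqref{eq:start} follows from~\eqref{eq:r} and~\eqref{eq:y}.
\end{proof}

\subsection{Analysis of the Projected Power Iterations}\label{sec:ppi}

The threshold condition is needed only to ensure that every vertex has a clear majority of its neighbors in its own community. This is a standard Chernoff computation; see~\cite{abh} and~\cite[Lemma~8]{afwz}.

\begin{lemma}\label{lem:margin}
If $\sqrt\alpha-\sqrt\beta>\sqrt2$, then there is a constant $\gamma>0$ such that, with probability at least $1-n^{-\Omega(1)}$,
\begin{equation}\label{eq:margin}
x_i^*(\bA\bxs)_i\ge\gamma\log n\quad\text{for all }i\in[n].
\end{equation}
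\end{lemma}

\begin{proof}
The variable $x_i^*(\bA\bxs)_i$ is the difference of independent binomial variables with parameters $(n/2,p)$ and $(n/2,q)$. With $t:=\frac12\log(\alpha/\beta)>0$, the inequality $1+u\le e^u$ gives
\[
\E\,e^{-tx_i^*(\bA\bxs)_i}\le\exp\left(\frac{np}{2}(e^{-t}-1)+\frac{nq}{2}(e^t-1)\right)=n^{-(\sqrt\alpha-\sqrt\beta)^2/2}.
\]
By Markov's inequality and a union bound, \eqref{eq:margin} fails with probability at most $n^{1+t\gamma-(\sqrt\alpha-\sqrt\beta)^2/2}$. The exponent is negative for small enough $\gamma>0$.
\end{proof}

This margin yields both contraction and finite termination.

\begin{proposition}\label{prop:ppi}
Suppose that~\eqref{eq:norm}, \eqref{eq:start}, and~\eqref{eq:margin} hold. Then Algorithm~\ref{alg} outputs $\theta\bxs$ after at most $(1+o(1))\log n/\log\log n$ projected power iterations.
\end{proposition}

\begin{proof}
Replacing $\bxs$ by $-\bxs$ changes neither $\bM$ nor~\eqref{eq:margin}, so we may assume that $\theta=1$. Consider any $\bx=\bxs+\bh$ with
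\begin{equation}\label{eq:basin}
\bo^T\bx=0,\qquad\|\bx\|_2=\sqrt n,\qquad\|\bh\|_2\le c_2\sqrt{n/\log n},
\end{equation}
and let $\bxs+\bd\in\mP(\bA\bx)$. Since $\bxs$ is feasible in~\eqref{eq:proj}, we have $\bd^T\bA\bx\ge0$. Each $d_i$ is $0$ or $-2x_i^*$, and so equals $-x_i^*d_i^2/2$. Hence, by~\eqref{eq:margin},
\begin{equation}\label{eq:basic}
0\le\bd^T\bA\bxs+\bd^T\bA\bh\le-\frac{\gamma\log n}{2}\|\bd\|_2^2+\|\bd\|_2\|\bA\bh\|_2 .
\end{equation}
The first two conditions in~\eqref{eq:basin} say that $\bff_1^T\bh=0$ and $\bff_2^T\bh=-\|\bh\|_2^2/(2\sqrt n)$. Thus
\begin{equation}\label{eq:Ah}
\|\bA\bh\|_2\le\frac{\nu_2\|\bh\|_2^2}{2\sqrt n}+\delta\|\bh\|_2\le\left(\frac{(\alpha-\beta)c_2}{4}+c_1\right)\sqrt{\log n}\,\|\bh\|_2 .
\end{equation}
Combining~\eqref{eq:basic} and~\eqref{eq:Ah}, we get $\|\bd\|_2\le\rho\|\bh\|_2$, where $\rho:=c_3/\sqrt{\log n}<1$ for a constant $c_3>0$. In particular, $\bxs+\bd$ again satisfies~\eqref{eq:basin}. Since $\bx^{(0)}$ satisfies~\eqref{eq:basin}, induction gives
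\begin{equation}\label{eq:contract}
\|\bx^{(k)}-\bxs\|_2\le\rho\|\bx^{(k-1)}-\bxs\|_2\le\rho^k\sqrt n\qquad(k\ge1).
\end{equation}
By the first inequality, $\bx^{(k)}=\bx^{(k-1)}$ holds if and only if $\bx^{(k-1)}=\bxs$. The right-hand side of~\eqref{eq:contract} is at most $1$ when $k=K:=\lceil\log n/(\log\log n-2\log c_3)\rceil$, whereas distinct sign vectors are at distance at least $2$. So the algorithm stops by iteration $K+1$, and its output is $\bxs$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:time}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conclusions of Lemmas~\ref{lem:init}, \ref{lem:norm}, and~\ref{lem:margin} hold together with probability at least $1-n^{-\Omega(1)}$. On this event, apply Proposition~\ref{prop:oi} and then Proposition~\ref{prop:ppi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
On the same event, $\bA$ has $\bo^T\bA\bo\le n(\nu_1+\delta)=\mO(n\log n)$ nonzero entries, which bounds the cost of multiplying a vector by $\bA$. A maximizer in~\eqref{eq:proj} puts $+1$ on the $n/2$ largest entries of $\bz$, and these can be selected in $\mO(n)$ time~\cite{blum}. Every other step also costs $\mO(n)$, and there are $\mO(\log n/\log\log n)$ iterations in total.
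\end{proof}

\subsection{Discussion}

\subsubsection{The Model without Self-Loops}\label{sec:noloop}

The loopless model is obtained by erasing the diagonal of $\bA$. This changes the left-hand sides of~\eqref{eq:norm} and~\eqref{eq:margin} by at most $1$. Both inequalities therefore persist, with the same $\bM$ and with $2c_1$ and $\gamma/2$ in place of $c_1$ and $\gamma$. Lemma~\ref{lem:init} uses only that $\bU$ has orthonormal columns and is independent of $\bY$, and the two propositions apply to any symmetric matrix that satisfies their hypotheses. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:time} hold for this model too.

\subsubsection{Comparison with the Original Proof}

The following table lists the steps of the proof in~\cite{wzs}, in the numbering of that paper, and what takes their place.
\begin{center}
\small
\begin{tabular}{p{0.56\textwidth}p{0.36\textwidth}}
\hline
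In~\cite{wzs} & Here\\
\hline
Integration of a principal-angle density (Lemma 1) & A $2\times2$ Gaussian inverse (Lemma~\ref{lem:init})\\
Spectral norm bound, cited (Lemma 2) & Proved in Lemma~\ref{lem:norm}\\
Eigenvector perturbation, columnwise rates, Ritz values, Ritz vectors, and centering (Corollary 2, Propositions 2 and 3, Theorem 2, proof of Theorem 4) & Inequalities~\eqref{eq:r} and~\eqref{eq:y}\\
Lipschitz estimate for the projection (Lemma 3) & Inequality~\eqref{eq:basic}\\
Binomial tail bound, cited (Lemma 4) & Proved in Lemma~\ref{lem:margin}\\
Contraction and iteration count (Proposition 4, Theorem 3) & Retained as~\eqref{eq:Ah} and~\eqref{eq:contract}\\
One-step convergence (Proposition 5) & Not needed\\
\hline
\end{tabular}
\end{center}
Inequality~\eqref{eq:basic} is an instance of the usual argument that a maximizer is stable under a quadratic growth condition~\cite{bs}. The longer analysis in~\cite{wzs} also yields facts that its main theorem does not require, notably convergence rates for the individual Ritz vectors and their application to the vanilla spectral method. We do not reprove those.

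\section{Conclusions}\label{sec:concl}

The guarantee of Wang, Zhou, and So follows from three events: the starting plane is not degenerate, the noise has spectral norm $\mO(\sqrt{\log n})$, and every vertex has a margin of order $\log n$. Each event has a short direct proof. Given these events, each stage is controlled by comparing the solution of its own optimization problem with a single competitor, namely a unit vector orthogonal to $\bo$ for the Ritz step and the true label vector for the projection. It would be interesting to see whether initializations for more general SBMs can be analyzed in the same way.

\end{document}
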